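\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Self-stabilization of the masked stochastic Newton algorithm on nonconvex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The masked stochastic Newton algorithm of Godichon-Baggioni, Portier and Sall\'e estimates the inverse Hessian of a convex objective by a recursion that always returns a positive definite matrix. The algorithm therefore still makes sense for a nonconvex objective, but there the matrix grows exponentially along directions of negative curvature, and nothing in the update caps it. This paper shows that no cap is needed. We observe that the trace of the estimator records the logarithm of the factor by which the parameter updates expand volume. Since a bounded region has finite volume, the estimator can be large only for a very small set of initial conditions. With small initial steps and a random initialization, whose spread may be exponentially small, the unmodified algorithm is stable for all time with high probability. It then leaves every region of negative curvature within an explicit time, without any excitation assumption on the noise. For objectives with the strict saddle and \L ojasiewicz properties, it converges to a local minimizer and is asymptotically efficient, without averaging and at the original $\cO(Nd)$ cost. A double-well example shows that the failure probability cannot be removed.
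\end{abstract}

\section{Introduction}

Consider the online minimization of $F(\theta)=\E[f(\xi,\theta)]$ over $\R^d$. Stochastic Newton methods multiply each stochastic gradient by an estimate of the inverse Hessian. With steps $1/n$, their last iterate can attain the asymptotic covariance of the empirical risk minimizer. The \emph{masked Stochastic Newton Algorithm} (mSNA) of \citet{GPS} does so with $\cO(Nd)$ operations for $N$ observations. Up to a truncation and a vanishing ridge term, it reads
\[
\theta_n=\theta_{n-1}-\alpha_nA_{n-1}g_n,\qquad
A_n=(I_d-\gamma_nM_nh_n)A_{n-1}(I_d-\gamma_nM_nh_n)^T+2\gamma_nM_n,
\]
where $g_n$ and $h_n$ are a stochastic gradient and Hessian at $\theta_{n-1}$, and $M_n$ is a random coordinate projection.

The algorithm was designed for convex $F$. However, $A_n$ is positive definite whatever the signs of the Hessians, so the mean step is always a descent direction. This suggests the following question: \emph{what does the mSNA do when $F$ is not convex?}

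The difficulty is that $A_n$ has no target near a strict saddle point. While the iterates stay there, it grows like $\exp(c\sum_{k\le n}\gamma_k)$, which is faster than any power of $n$. In contrast, the analysis of conditioned stochastic gradient methods requires $\sum_n\alpha_n^2\norm{A_{n-1}}^2<\infty$. A large $A_n$ should push the iterates away, but they may meet negative curvature again before it has shrunk, and $A_n$ can be very ill-conditioned. We show that this feedback is nevertheless stable, because of an identity between $\Tr A_n$ and the Jacobian of the algorithm.

\paragraph{Related works.}
The closest work is \citet{GPS}, which builds on \citet{GLP}. Its Lemma A.1 bounds the largest eigenvalue of $A_n$ by discarding a term whose sign is given by convexity. Earlier efficient online Newton methods \citep{BGP,BG} also concern convex objectives. \citet{LP} allow nonconvex objectives for general conditioned algorithms. They assume bounds on the extreme eigenvalues of the conditioning matrix, and obtain convergence of the iterates when the critical point is unique. The recent sketched Newton method of \citet{WYN} assumes strong convexity and enforces such bounds by spectral clipping.

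Newton methods for nonconvex problems usually contain a device dedicated to negative curvature. Examples are absolute values of the Hessian eigenvalues \citep{Dauphin,PMR} and cubic regularization \citep{Trip}. The mSNA has no such device.

For stochastic gradient methods, avoidance of saddle points classically relies on noise in the unstable directions \citep{Pem,BD}; see \citet{GG} for adaptive diagonal conditioning. A second approach uses random initialization and stable manifolds \citep{Lee}. It has recently been extended to non-autonomous iterations \citep{MB} and to stochastic methods without excitation \citep{Qiu}. These arguments work near an equilibrium of the algorithm. A strict saddle point with Hessian $H$ gives no equilibrium of the mSNA, since $HA+AH=2I_d$ then has no positive definite solution.

\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:stab}, bounds $A_n$ for all $n$ with high probability, without convexity. When the two step-size exponents are equal, it gives the bound known in the convex case, without the logarithmic factor. From it we derive:
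(i) an explicit bound on the time spent near any point of negative curvature, valid even if the gradient noise vanishes;
(ii) convergence to a local minimizer, with non-isolated saddle points allowed;
(iii) consistency of $A_n$ and asymptotic efficiency of the last iterate.
Only local second moments of the derivatives of $f$ are required, and the ridge term of the convex theory may be set to zero. We know of no earlier result of this kind for an online Newton method whose conditioning matrix is neither clipped, projected nor regularized.

\paragraph{Paper Organization.}
Section~\ref{sec:frame} gives the algorithm and the assumptions. Section~\ref{sec:stab} presents the volume identity and the stability theorem. Section~\ref{sec:conv} derives the behavior of the iterates, and Section~\ref{sec:stream} treats mini-batches and an example. All proofs are in the Appendix.

\section{Framework}\label{sec:frame}

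\paragraph{Notations.}
We write $\norm\cdot$ for the Euclidean and operator norms, and $\norm\cdot_F$ for the Frobenius norm of a matrix or tensor. The symmetric and the positive definite matrices of order $d$ form the sets $\mathcal S_d$ and $\mathcal S_d^{++}$, ordered by $\succeq$. The space $\R^d\times\mathcal S_d$ has dimension $\bar d=d+d(d+1)/2$ and carries the Lebesgue measure. A critical point of $F$ is \emph{second-order stationary} if its Hessian is positive semi-definite, and a \emph{strict saddle point} otherwise.

\paragraph{Problem setting.}
Let $(\xi_n)_{n\ge1}$ be i.i.d.\ copies of $\xi$, and put $g_n=\nabla f(\xi_n,\cdot)$ and $h_n=\nabla^2f(\xi_n,\cdot)$. Let $(M_n)_{n\ge1}$ be i.i.d.\ diagonal projections on $\ell\ge1$ uniformly chosen coordinates, so that $\E M_n=pI_d$ with $p=\ell/d$. The data, the masks and $(\theta_0,A_0)$ are independent, and $(\F_n)$ is the filtration they generate. The mSNA is
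\begin{align}
\theta_n&=\theta_{n-1}-\alpha_nP_n\,g_n(\theta_{n-1}),\qquad P_n=A_{n-1}+\nu_nI_d,\label{eq:theta}\\
A_n&=\begin{cases}B_nA_{n-1}B_n^T+2\gamma_nM_n&\text{if }\gamma_n\norm{M_nh_n(\theta_{n-1})}\le\frac12,\\ A_{n-1}&\text{otherwise,}\end{cases}\label{eq:A}
\end{align}
where $B_n=B_n(\theta_{n-1})$ and $B_n(\theta)=I_d-\gamma_nM_nh_n(\theta)$. Here $(\nu_n)$ is any fixed non-negative sequence tending to $0$, possibly identically zero. Since $B_n$ is invertible whenever it is used, $A_n$ is positive definite if $A_0$ is. For an integer $n_0\ge2$, the steps are
\[
\alpha_n=\frac{c_\alpha}{n^\alpha+n_0},\qquad\gamma_n=\frac{c_\gamma}{n^\gamma+n_0},\qquad
c_\alpha,c_\gamma>0,\quad\frac34<\gamma<1,\quad\gamma\le\alpha\le1 .
\]
We set $\kappa=4-3/\gamma>0$, and use the following assumptions.

\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item\label{A1}\emph{(Local Moments).} The function $f$ is measurable, $f(\xi,\cdot)$ is of class $C^3$, and $\E|f(\xi,0)|<\infty$. For every $\rho>0$ and $j=1,2,3$, the variable $\sup_{\norm\theta\le\rho}\norm{\nabla^jf(\xi,\theta)}_F$ is square integrable.
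\item\label{A2}\emph{(Coercivity).} $F(\theta)\to\infty$ as $\norm\theta\to\infty$.
\item\label{A3}\emph{(Random Initialization).} The pair $(\theta_0,A_0)$ lies in a bounded set $\mathcal K\subset\R^d\times\mathcal S_d^{++}$ that does not depend on $n_0$, and has a density bounded by $\exp(n_0^{1-\gamma})$.
\item\label{A4}\emph{(\L ojasiewicz Inequality).} Each critical point $\bar\theta$ has a neighborhood on which $\norm{\nabla F}\ge c|F-F(\bar\theta)|^\vartheta$, for some $c>0$ and $\vartheta\in(0,1)$.
\item\label{A5}\emph{(Strict Saddle Property).} At each critical point, the Hessian is positive definite or has a negative eigenvalue.
\end{enumerate}

Under \ref{A1}, $F$ is of class $C^3$ and the oracles are unbiased. No global bound on the Hessian and no lower bound on the noise are imposed. Assumptions \ref{A4} and \ref{A5} are not needed for stability or for the escape time. Assumption \ref{A4} holds when all critical points are nondegenerate, and when $F$ is real analytic \citep{Loj}.

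\paragraph{In practice.}
Any fixed bounded density on $\mathcal K$ satisfies \ref{A3} for large $n_0$. One may also start from $A_0=I_d$ and any $\theta_0$, even a saddle point, and perturb each of the $\bar d$ coordinates uniformly at a scale of order $\exp(-n_0^{1-\gamma}/\bar d)$.

\section{Stability of the Inverse Hessian Estimator}\label{sec:stab}

\subsection{The Trace of the Estimator as a Log-Volume}

We first explain the mechanism on the mean dynamics; the proofs do not rely on this approximation. With $H=\nabla^2F(\theta)$, and with the ratio $\beta=\alpha_n/(2p\gamma_n)$ frozen, these dynamics are
\[
\dot\theta=-2\beta A\nabla F(\theta),\qquad\dot A=2I_d-HA-AH .
\]
The quantity $\Tr(AH)$ is hard to control, since it is proportional to $A$ and has no sign. But it appears twice: in the derivative of $\Tr A$, and in the divergence of the first equation. The divergence of the whole vector field on $\R^d\times\mathcal S_d$ is therefore
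\begin{equation}\label{eq:div}
-2\beta\Tr(AH)-(d+1)\Tr H=\beta\,\frac{\mathrm d}{\mathrm dt}\Tr A-2\beta d-(d+1)\Tr H .
\end{equation}
The last two terms are bounded on a sublevel set of $F$. By Liouville's formula, the Jacobian determinant of the flow is $\exp(\beta\Tr A_t-\beta\Tr A_0+\cO(t))$. On the other hand, the states with $\theta$ bounded and $\Tr A\le R$ have a volume polynomial in $R$. Hence the initial conditions that lead to $\Tr A_t\approx R\gg t$ have a volume exponentially small in $R$.

Thus $\Tr A$ plays the role of the auxiliary variable of the thermostat of \citet{Nose} and \citet{Hoover}, for which the divergence is also a time derivative. The use of a divergence to obtain statements for almost every initial condition is in the spirit of \citet{Rantzer}.

\subsection{Stability Result}

For $\rho,\Lambda>0$, define the event
\begin{equation}\label{eq:event}
\cE=\Big\{\forall n\ge1:\ \norm{\theta_{n-1}}<\rho\ \text{ and }\ \Tr A_{n-1}<\Lambda\,\frac{\gamma_n}{\alpha_n}\,(n+n_0)^{1-\gamma}\Big\}.
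\end{equation}

\begin{theorem}\label{thm:stab}
Under Assumptions \ref{A1}--\ref{A3}, there exist $\rho,\Lambda,C>0$, which depend neither on $n_0$ nor on the initial density, such that
\[
\PP(\cE)\ge1-Cn_0^{-\kappa}.
\]
If the suprema in \ref{A1} are bounded random variables, then $\PP(\cE)\ge1-C\exp(-n_0^{\min\{\kappa,1-\gamma\}}/C)$.
\end{theorem}

From now on, $\cE$ is defined with these values of $\rho$ and $\Lambda$. On $\cE$, the effective step $\alpha_n\norm{A_{n-1}}$ is $\cO(n^{1-2\gamma})$, and so it is square summable. The eigenvalue condition that is usually assumed or enforced is thus produced by the algorithm itself.

For $\alpha=\gamma$, the bound is $\Tr A_n=\cO(n^{1-\gamma})$. In the convex case, \citet{GPS} obtain $\cO(n^{1-\gamma}(\ln n)^{1+\epsilon})$ for all $\epsilon>0$, almost surely and from any initial point. The order $n^{1-\gamma}$ cannot be improved: if $f(\xi,\cdot)$ is constant near $\theta_0$, then $\Tr A_n=\Tr A_0+2\ell\sum_{k\le n}\gamma_k$.

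\subsection{Remark on the Exceptional Event}

In the convex case, the mSNA converges almost surely for every $n_0$. This fails without convexity, even with exact oracles, a bounded Hessian and quadratic growth.

\begin{proposition}\label{prop:counter}
Let $d=1$ and $\nu_n=0$, and fix any steps as above with $\gamma_1\le2$. There is a smooth function $F$ with exactly three critical points, all nondegenerate, such that
\[
|F''|+|F'''|\le C\ \text{ on }\R,\qquad F'(\theta)/\theta\ge1/C\ \text{ for }|\theta|\ge3,
\]
with $C$ an absolute constant, and with the following property. For $f(\xi,\cdot)=F$, we have $|\theta_n|\to\infty$ for all $(\theta_0,A_0)$ in a non-empty open subset of $(-1,1)\times(\frac12,\frac32)$.
\end{proposition}

\section{Convergence of the Algorithm}\label{sec:conv}

\subsection{Escape from Negative Curvature}

A long stay near a point of negative curvature would make $A_n$ larger than Theorem~\ref{thm:stab} permits. This gives the following escape time, where $\gamma_0=c_\gamma/n_0$.

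\begin{theorem}\label{thm:escape}
Assume \ref{A1}--\ref{A3} and let $\lambda>0$. There exist $r,K,C>0$, independent of $n_0$ and of the initial density, with the following property. Put $T_m=\lceil K\ln(m+n_0)/\gamma_m\rceil$. With probability at least $1-Cn_0^{-\kappa}$, for all $m\ge0$,
\begin{equation}\label{eq:escape}
\lambda_{\min}\big(\nabla^2F(\theta_m)\big)\le-\lambda\quad\Longrightarrow\quad\max_{m\le k\le m+T_m}\norm{\theta_k-\theta_m}>r .
\end{equation}
Moreover, almost surely on $\cE$, \eqref{eq:escape} holds for all large $m$.
\end{theorem}

For comparison, take $d=1$, exact oracles, $F(\theta)=-\theta^2/2$ near $0$, and $\alpha_n=1/(n+n_0)$. Assumption \ref{A3} allows $|\theta_0|\le\exp(-n_0^{1-\gamma})$. With a conditioning factor in $(0,a]$, one has $|\theta_n|\le|\theta_0|(1+n/n_0)^a$ until the iterates leave this neighborhood. The escape then takes a number of iterations exponential in $n_0^{1-\gamma}$, whereas the mSNA takes $\cO(n_0\ln n_0)$.

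\subsection{Consistency and Asymptotic Efficiency}

\begin{theorem}\label{thm:conv}
Under Assumptions \ref{A1}--\ref{A3}, the following statements hold almost surely on $\cE$.
\begin{enumerate}[label=\alph*)]
\item The sequence $F(\theta_n)$ converges. If $(\theta_n)$ converges, its limit is second-order stationary.
\item Under \ref{A4}, $(\theta_n)$ has a second-order stationary accumulation point.
\item Under \ref{A4} and \ref{A5}, $(\theta_n)$ converges to a local minimizer $\theta_\infty$ with positive definite Hessian, and $A_n\to\nabla^2F(\theta_\infty)^{-1}$.
\end{enumerate}
\end{theorem}

Part b) needs more than Theorem~\ref{thm:escape}. Since $A_n$ may be unbounded, the iterates could travel forever among saddle points while $F$ hardly decreases. We show that escaping as often as \eqref{eq:escape} requires would lower $F$ by at least $c/\ln n$ after time $n$. The \L ojasiewicz inequality, used as in \citet{Tadic}, leaves only $o(1/\ln n)$.

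Since there may be several minimizers, efficiency is stated conditionally on the limit, as in \citet{Pel}. Minimizers with positive definite Hessian are isolated, hence at most countable. The events $\mathcal C$ below therefore cover $\cE$ up to a null set.

\begin{corollary}\label{cor:clt}
Assume \ref{A1}--\ref{A5} and $\alpha_n=1/(n+n_0)$. Let $\theta^*$ be such that $\mathcal C=\cE\cap\{\theta_n\to\theta^*\}$ has positive probability. Put $H=\nabla^2F(\theta^*)$ and $\Gamma=\operatorname{Cov}(\nabla f(\xi,\theta^*))$. Then, under $\PP(\,\cdot\mid\mathcal C)$,
\[
\sqrt n\,(\theta_n-\theta^*)\xrightarrow[n\to\infty]{\mathcal L}\mathcal N\big(0,H^{-1}\Gamma H^{-1}\big).
\]
\end{corollary}

\begin{remark}
Restarts give probability one without any knowledge of the constants. In the $j$-th run, use fresh data, $n_0=2^j$, and a fresh draw from a fixed bounded density on $\mathcal K$. Stop this run as soon as an inequality in \eqref{eq:event} fails with $\rho=\Lambda=j$. By Theorem~\ref{thm:stab}, the probability of stopping tends to $0$ with $j$, so almost surely some run is never stopped. The proofs of Theorem~\ref{thm:conv} and Corollary~\ref{cor:clt} are valid for arbitrary $\rho$ and $\Lambda$, and so they apply to that run.
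\end{remark}

\section{The Streaming Setting}\label{sec:stream}

\subsection{Mini-Batches and Complexity}

Let $\xi_n$ be a block of $b$ independent observations, and let $f$ be the average of their losses. Then $\Gamma=\Sigma/b$, where $\Sigma$ is the gradient covariance of one observation at $\theta^*$. With $N=nb$, Corollary~\ref{cor:clt} says that $\sqrt N(\theta_n-\theta^*)$ converges conditionally to $\mathcal N(0,H^{-1}\Sigma H^{-1})$. The updates are those of \citet{GPS}, so their operation count applies. If a gradient and a Hessian-vector product cost $\cO(d)$ per observation, an iteration costs $\cO(\ell bd+\ell d^2)$. For $b=d$ and $\ell=1$, the total is $\cO(Nd)$.

\subsection{Example: Phase Retrieval}

Let $X\sim\mathcal N(0,I_d)$ and $Y=(X^T\theta^*)^2+\epsilon$, where $\theta^*\ne0$ and $\epsilon$ is centered, square integrable and independent of $X$. The loss $\frac14((X^T\theta)^2-Y)^2$ satisfies \ref{A1}. The function $F$ is a coercive polynomial, with
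\[
\nabla F(\theta)=\big(3\norm\theta^2-\norm{\theta^*}^2\big)\theta-2(\theta^T\theta^*)\theta^* .
\]
Its critical points are $\pm\theta^*$, the origin, and the sphere $\{\theta\perp\theta^*:3\norm\theta^2=\norm{\theta^*}^2\}$. The Hessian is positive definite at $\pm\theta^*$, and negative in the direction $\theta^*$ at the other critical points. Thus \ref{A2}, \ref{A4} and \ref{A5} hold. By a linear change of variables, the same is true for any positive definite covariance of $X$.

Under \ref{A3}, the mSNA with $\alpha_n=1/(n+n_0)$ therefore converges to $\pm\theta^*$ and is efficient, on an event of probability at least $1-Cn_0^{-\kappa}$. In this example the Hessian is unbounded, the saddle points are not isolated for $d\ge3$, and the gradient noise vanishes at the origin.

\section*{Conclusion}

Negative curvature makes the inverse Hessian estimator of the mSNA grow, but this growth comes with an expansion of volume that a bounded region cannot sustain. This single fact stabilizes the algorithm and forces it away from saddle points.

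\paragraph{Limitations and Future Work:}
The constants depend on $f$ and $d$, and we have not tracked how large $n_0$ must be. The proof randomizes $A_0$ as well as $\theta_0$, and we do not know whether a random $\theta_0$ suffices. The condition $\gamma>3/4$ comes from the crude bound on the term $(d+1)\Tr H$ in \eqref{eq:div}. Whether it can be relaxed for $\alpha=1$ is open.

\begin{thebibliography}{99}\small
\bibitem[Bercu et al.(2020)]{BGP} B. Bercu, A. Godichon and B. Portier. An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. \emph{SIAM J. Control Optim.}, 58, 2020.
\bibitem[Boyer and Godichon-Baggioni(2023)]{BG} C. Boyer and A. Godichon-Baggioni. On the asymptotic rate of convergence of stochastic Newton algorithms and their weighted averaged versions. \emph{Comput. Optim. Appl.}, 84, 2023.
\bibitem[Brandi\`ere and Duflo(1996)]{BD} O. Brandi\`ere and M. Duflo. Les algorithmes stochastiques contournent-ils les pi\`eges? \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 32, 1996.
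\bibitem[Dauphin et al.(2014)]{Dauphin} Y. Dauphin, R. Pascanu, C. Gulcehre, K. Cho, S. Ganguli and Y. Bengio. Identifying and attacking the saddle point problem in high-dimensional non-convex optimization. \emph{NeurIPS}, 2014.
\bibitem[Gadat and Gavra(2022)]{GG} S. Gadat and I. Gavra. Asymptotic study of stochastic adaptive algorithms in non-convex landscape. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem[Godichon-Baggioni et al.(2024)]{GLP} A. Godichon-Baggioni, W. Lu and B. Portier. Online estimation of the inverse of the Hessian for stochastic optimization with application to universal stochastic Newton algorithms. arXiv:2401.10923, 2024.
\bibitem[Godichon-Baggioni et al.(2026)]{GPS} A. Godichon-Baggioni, B. Portier and G. Sall\'e. Complexity reduction in online stochastic Newton methods with potential $\cO(Nd)$ total cost. arXiv:2602.05460, 2026.
\bibitem[Hoover(1985)]{Hoover} W. G. Hoover. Canonical dynamics: equilibrium phase-space distributions. \emph{Phys. Rev. A}, 31, 1985.
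\bibitem[Lee et al.(2016)]{Lee} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent only converges to minimizers. \emph{COLT}, 2016.
\bibitem[Leluc and Portier(2023)]{LP} R. Leluc and F. Portier. Asymptotic analysis of conditioned stochastic gradient descent. \emph{Trans. Mach. Learn. Res.}, 2023. arXiv:2006.02745.
\bibitem[\L ojasiewicz(1963)]{Loj} S. \L ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'equations aux d\'eriv\'ees partielles}, CNRS, 1963.
\bibitem[Mu\c{s}at and Boumal(2026)]{MB} A.-A. Mu\c{s}at and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
\bibitem[Nos\'e(1984)]{Nose} S. Nos\'e. A unified formulation of the constant temperature molecular dynamics methods. \emph{J. Chem. Phys.}, 81, 1984.
\bibitem[Paternain et al.(2019)]{PMR} S. Paternain, A. Mokhtari and A. Ribeiro. A Newton-based method for nonconvex optimization with fast evasion of saddle points. \emph{SIAM J. Optim.}, 29, 2019.
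\bibitem[Pelletier(1998)]{Pel} M. Pelletier. Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. \emph{Ann. Appl. Probab.}, 8, 1998.
\bibitem[Pemantle(1990)]{Pem} R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. \emph{Ann. Probab.}, 18, 1990.
\bibitem[Qiu et al.(2026)]{Qiu} J. Qiu, B. Ma, A. Milzarek and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov--Perron framework. arXiv:2608.03001, 2026.
\bibitem[Rantzer(2001)]{Rantzer} A. Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems Control Lett.}, 42, 2001.
\bibitem[R\'enyi(1958)]{Renyi} A. R\'enyi. On mixing sequences of sets. \emph{Acta Math. Acad. Sci. Hungar.}, 9, 1958.
\bibitem[Tadi\'c(2015)]{Tadic} V. B. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.}, 125, 2015.
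\bibitem[Tripuraneni et al.(2018)]{Trip} N. Tripuraneni, M. Stern, C. Jin, J. Regier and M. I. Jordan. Stochastic cubic regularization for fast nonconvex optimization. \emph{NeurIPS}, 2018.
\bibitem[Wang et al.(2026)]{WYN} H. Wang, J. Ye and S. Na. A free lunch: gradient averaging achieves optimal statistical efficiency in Newton sketch. arXiv:2611.23671, 2026.
\end{thebibliography}

\appendix
\section{Proofs}

Throughout, we write
\[
t_n=\sum_{k=1}^n\gamma_k,\quad s_n=(n+n_0)^{1-\gamma},\quad\eta_n=\gamma_ns_n,\quad\beta_n=\frac{\alpha_n}{2p\gamma_n},\quad R_n=\frac{\Lambda\eta_n}{\alpha_n}.
\]
On $[1,\infty)$, the function $(x^\alpha+n_0)/(x^\gamma+n_0)$ is non-decreasing and at most $x^{\alpha-\gamma}$. Hence $(\beta_n)$ is non-increasing with $\beta_1=c_\alpha/(2pc_\gamma)$, and $(R_n)$ is non-decreasing. Moreover, with $C$ independent of $n_0$ and $\Lambda$,
\begin{equation}\label{eq:steps}
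\alpha_n\le C\gamma_n\le C\eta_n,\qquad t_n\le Cs_n,\qquad R_n\le C\Lambda(n+n_0),\qquad\sum_{n\ge1}\eta_n^2\le Cn_0^{-\kappa}.
\end{equation}
For the last bound, split the sum at $n_1=n_0^{1/\gamma}$; each part is $\cO(n_1^{3-4\gamma})$.

Let $z_n=(\theta_n,A_n)$, and consider the open convex sets
\[
G_n=\{(\theta,A)\in\R^d\times\mathcal S_d^{++}:\ \norm\theta<\rho,\ \Tr A<R_n\}.
\]
Let $\chi_n$ be the indicator of $\cE_n=\{z_{k-1}\in G_k\text{ for }1\le k\le n\}\in\F_{n-1}$, so that $\cE=\bigcap_n\cE_n$. The variables
\[
L_n=1+\max_{j=1,2,3}\ \sup_{\norm\theta\le\rho}\norm{\nabla^jf(\xi_n,\theta)}_F
\]
are i.i.d.\ and square integrable. Finally, put
\begin{gather*}
\Delta_n=\alpha_n\nabla F(\theta_{n-1})^TP_n\nabla F(\theta_{n-1})\ge0,\\
u_n=-P_n\big(g_n(\theta_{n-1})-\nabla F(\theta_{n-1})\big),\qquad V_n=\chi_n\alpha_n\nabla F(\theta_{n-1})^Tu_n .
\end{gather*}
Let $C_\Lambda$ denote constants that may depend on $\Lambda$ but not on $n_0$. On $\cE_n$ we have $\alpha_n\norm{P_n}\le C_\Lambda\eta_n$ and $\norm{\theta_n-\theta_{n-1}}\le C_\Lambda\eta_nL_n$. On $\cE_n\cap\{\norm{\theta_n}\le\rho+1\}$, Taylor's formula thus gives
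\begin{equation}\label{eq:descent}
\big|F(\theta_n)-F(\theta_{n-1})+\Delta_n-V_n\big|\le C_\Lambda\eta_n^2L_n^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:stab}}

Let $F_0=\sup_{(\theta,A)\in\mathcal K}F(\theta)$. By \ref{A2}, we can fix $\rho$ such that $\{F\le F_0+1\}\subset\{\norm\theta<\rho\}$. In this proof, constants denoted by $C$ depend neither on $n_0$ nor on $\Lambda$. The value of $\Lambda$ is chosen in the last step, and is large enough that $\mathcal K\subset G_1$ for all $n_0$.

\paragraph{Controlling the noise.}
Let $\Omega_1=\{\sum_n\eta_n^2L_n^2\le\epsilon_\Lambda\}$, an event that depends only on the data. We take $\epsilon_\Lambda>0$, independent of $n_0$, so small that on $\Omega_1$
\[
\gamma_nL_n\le\tfrac12,\qquad C_\Lambda\eta_nL_n\le\tfrac12,\qquad C_\Lambda\sum_k\eta_k^2L_k^2\le\tfrac12
\]
for the constants $C_\Lambda$ above and in \eqref{eq:near}--\eqref{eq:key} below. Those constants do not depend on $\epsilon_\Lambda$. Define
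\[
U_n=\chi_n\alpha_n\Tr\big((I_d-M_n/p)\,h_n(\theta_{n-1})A_{n-1}\big).
\]
Since $M_n$ is independent of $(\F_{n-1},\xi_n)$, this is a martingale difference. So are $V_n$ and $\gamma_n(L_n-\E L_1)$, and all three are bounded in absolute value by $C_\Lambda\eta_nL_n$. Let $\Omega_2$ be the event that all partial sums of these three sequences lie in $[-\frac12,\frac12]$. By \eqref{eq:steps} and the inequalities of Markov and Doob,
\[
\PP(\Omega_1^c)+\PP(\Omega_2^c)\le C_\Lambda n_0^{-\kappa}.
\]

\paragraph{The Jacobian of one iteration.}
On $\Omega_1$ the truncation is inactive throughout $G_n$. On this set, iteration $n$ is the $C^1$ map
\[
\Phi_n(\theta,A)=\big(\theta-\alpha_n(A+\nu_nI_d)g_n(\theta),\ B_n(\theta)AB_n(\theta)^T+2\gamma_nM_n\big).
\]
The linear map $\Phi_n'(\theta,A)-\mathrm{Id}$ sends $(v,X)\in\R^d\times\mathcal S_d$ to
\[
\big(-\alpha_n(A+\nu_nI_d)h_nv-\alpha_nXg_n,\ \ B_nXB_n^T-X-Z-Z^T\big),\qquad Z=\gamma_nM_n(\partial_vh_n)AB_n^T,
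\]
where all functions are evaluated at $\theta$. On $G_n$ we have $\norm A\le R_n$, and hence
\[
\norm{B_nXB_n^T-X}_F\le3\gamma_nL_n\norm X_F,\qquad\norm Z_F\le\tfrac32\gamma_nL_nR_n\norm v .
\]
Equip $\R^d\times\mathcal S_d$ with the norm $\norm v+\norm X_F/R_n$. Since $\alpha_nR_n=\Lambda\eta_n$, the induced operator norm satisfies
\begin{equation}\label{eq:near}
\norm{\Phi_n'-\mathrm{Id}}\le C_\Lambda\eta_nL_n\le\tfrac12\quad\text{on }G_n .
\end{equation}
As $G_n$ is convex, $\Phi_n$ is injective on $G_n$. The eigenvalues of $\Phi_n'-\mathrm{Id}$ obey the same bound, so $0<\det\Phi_n'\le(3/2)^{\bar d}$. Applying $|\ln(1+x)-x|\le|x|^2$, valid for complex $|x|\le\frac12$, to these eigenvalues, we get
\begin{equation}\label{eq:logdet}
\begin{split}
\ln\det\Phi_n'(\theta,A)&\ge\Tr(\Phi_n'-\mathrm{Id})-C_\Lambda\eta_n^2L_n^2\\
&\ge-\alpha_n\Tr(h_nA)-C\gamma_nL_n-C_\Lambda\eta_n^2L_n^2 .
\end{split}
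\end{equation}
Indeed, only the two diagonal blocks contribute to the trace. The block $X\mapsto B_nXB_n^T-X$ and the term $\alpha_n\nu_n\Tr h_n$ each contribute at most $C\gamma_nL_n$ in absolute value.

\paragraph{Comparison with the trace.}
On $\Omega_1\cap\cE_n$, taking the trace in \eqref{eq:A} gives
\[
\beta_n(\Tr A_n-\Tr A_{n-1})=-\frac{\alpha_n}p\Tr(M_nh_nA_{n-1})+\frac{\alpha_n\gamma_n}{2p}\Tr(M_nh_nA_{n-1}h_nM_n)+d\alpha_n .
\]
The first term equals $-\alpha_n\Tr(h_nA_{n-1})+U_n$, and the second is at most $C_\Lambda\eta_n^2L_n^2$. With \eqref{eq:logdet}, we obtain the discrete form of \eqref{eq:div}:
\begin{equation}\label{eq:key}
\beta_n(\Tr A_n-\Tr A_{n-1})\le\ln\det\Phi_n'(z_{n-1})+U_n+C\gamma_nL_n+C_\Lambda\eta_n^2L_n^2 .
\end{equation}
Put $J_n=\prod_{k\le n}\det\Phi_k'(z_{k-1})$, and sum \eqref{eq:key} from $1$ to $n$. Since $(\beta_k)$ is non-increasing and $\Tr A_k\ge0$, the sum of the left-hand sides is at least $\beta_n\Tr A_n-\beta_1\Tr A_0$. On $\Omega_2$, we have $\sum_{k\le n}\gamma_kL_k\le t_n\E L_1+\frac12\le Cs_n$. Therefore
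\begin{equation}\label{eq:trace}
\beta_n\Tr A_n\le\ln J_n+Cs_n\quad\text{on }\Omega_1\cap\Omega_2\cap\cE_n .
\end{equation}

\paragraph{Bounding $J_n$.}
Fix the masks, and fix data in $\Omega_1$. The set $O_n$ of initial conditions for which $\cE_n$ holds is open. On $O_n$, the map $\Phi_n\circ\dots\circ\Phi_1$ is $C^1$ and injective, has Jacobian determinant $J_n$, and takes values in $\Phi_n(G_n)$. By the change of variables formula and \eqref{eq:steps},
\[
\int_{O_n}J_n(z)\,\mathrm dz\le\operatorname{vol}\Phi_n(G_n)\le(3/2)^{\bar d}\operatorname{vol}G_n\le C_\Lambda(n+n_0)^{\bar d}.
\]
The initial condition is independent of the data and masks, and its density is at most $e^{s_0}\le e^{s_n}$. By Fubini's theorem and Markov's inequality,
\[
\PP\big(\Omega_1\cap\cE_n\cap\{\ln J_n>2s_n\}\big)\le C_\Lambda(n+n_0)^{\bar d}e^{-s_n}.
\]
Let $\Omega_3$ be the event that none of these events occurs. Then $\PP(\Omega_3^c)\le C_\Lambda e^{-s_0/2}\le C_\Lambda n_0^{-\kappa}$.

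\paragraph{Induction.}
We show that $\Omega_1\cap\Omega_2\cap\Omega_3\subset\cE_n$ for all $n$. This is true for $n=1$; suppose that it is true for $n$. On $\Omega_1\cap\Omega_2\cap\Omega_3$, inequality \eqref{eq:trace} then yields
\[
\Tr A_n\le Cs_n/\beta_n=C_0\,\eta_n/\alpha_n,
\]
where $C_0$ does not depend on $\Lambda$, $n$ or $n_0$. Choosing $\Lambda>C_0$, we get $\Tr A_n<R_n\le R_{n+1}$. Next, $\norm{\theta_n}\le\rho+1$, so we may sum \eqref{eq:descent} from $1$ to $n$. This gives $F(\theta_n)\le F_0+1$, whence $\norm{\theta_n}<\rho$. Thus $\cE_{n+1}$ holds, and the first claim follows.

If $L_1$ is bounded, then $\PP(\Omega_1)=1$ for large $n_0$, and the maximal Azuma--Hoeffding inequality gives $\PP(\Omega_2^c)\le6\exp(-n_0^\kappa/C_\Lambda)$. Together with the bound on $\PP(\Omega_3^c)$, this proves the second claim. \qed

\medskip
From here on, $\rho$ and $\Lambda$ are fixed and constants may depend on them. The proofs of the almost sure statements use only the definition of $\cE$, and not the particular values of $\rho$ and $\Lambda$.

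\subsection{Proof of Theorem \ref{thm:escape}}

We use the sequence $(\omega_m)$ and the $\tau$-windows of Appendix~\ref{app:aux}. Let $r=\tau$ be small, depending on $\lambda$ but not on $n_0$. Work on $\cE$, and suppose that $\omega_m\le\tau^2$ and that \eqref{eq:escape} fails at $m$. Put $H=\nabla^2F(\theta_m)$ and $n=m+T_m$.

\paragraph{Growth of $A_n$.}
We use a classical invariant cone argument. Let $\delta=\lambda/(2d+2)$, and split $(0,\lambda)$ into $d+1$ open intervals of length $2\delta$. One of them contains no eigenvalue of $-H$. Let $a\ge\delta$ be its midpoint, and put $Q=-H-aI_d$. Then
\[
Q^2\succeq\delta^2I_d,\qquad\lambda_{\max}(Q)\ge\delta,\qquad\norm Q\le C .
\]
The Hessian of $F$ is Lipschitz on the ball of radius $\rho$. For each $\tau$-window contained in $[m,n]$, Lemma~\ref{lem:window} therefore gives $\Pi=I_d-p\tau H+\cO(\tau^2)$. Since $-H=Q+aI_d$, it follows for small $\tau$ that
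\[
\Pi^TQ\,\Pi=(1+2pa\tau)Q+2p\tau Q^2+\cO(\tau^2)\succeq(1+2pa\tau)Q .
\]
A product $\bar\Pi$ of $q$ such matrices satisfies $\bar\Pi^TQ\bar\Pi\succeq(1+2pa\tau)^qQ$. Evaluating at a top eigenvector of $Q$ gives $\norm{\bar\Pi}^2\ge\delta(1+2p\delta\tau)^q/\norm Q$.

Suppose that $t_n-t_m\ge2\tau$. Then $[m,n]$ contains $q+1=\lfloor(t_n-t_m)/(2\tau)\rfloor$ consecutive windows, the last of which ends at $n$. At the end of the first one, the estimator is at least $p\tau I_d$. Hence $A_n\succeq p\tau\bar\Pi\bar\Pi^T$, where $\bar\Pi$ is the product over the other $q$ windows, and
\begin{equation}\label{eq:growth}
\norm{A_n}\ge c_1\exp\big(c_2(t_n-t_m)\big).
\end{equation}
The constants $c_1,c_2>0$ do not depend on $m$, $n_0$ or $K$.

\paragraph{Contradiction.}
Take $K=8/c_2$ and put $x=m^\gamma+n_0$, so that $(m+n_0)^\gamma\le x\le m+n_0$. Since $T_m=\cO(x\ln x)$, we have $T_m^\gamma\le x$ when $m+n_0$ is large. It follows that $\gamma_n\ge\gamma_m/2$ and $n+n_0\le2x^{1/\gamma}\le(m+n_0)^3$. Thus $t_n-t_m\ge\frac K2\ln(m+n_0)$, and \eqref{eq:growth} gives $\norm{A_n}\ge c_1(m+n_0)^4$. But on $\cE$ we have $\norm{A_n}\le R_{n+1}\le C(m+n_0)^3$.

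Consequently, \eqref{eq:escape} holds on $\cE\cap\{\omega_m\le\tau^2\}$ as soon as $m+n_0$ exceeds a constant. The first claim follows from Theorem~\ref{thm:stab} and $\PP(\omega_0>\tau^2)\le Cn_0^{-\kappa}$, small values of $n_0$ being absorbed in $C$. The second claim follows from $\omega_m\to0$. \qed

\subsection{Proof of Theorem \ref{thm:conv}}

We work on $\cE$, outside a null set, and apply Theorem~\ref{thm:escape} to all rational $\lambda>0$. In this proof, constants may depend on $n_0$ and on the trajectory.

\paragraph{Proof of a).}
By Lemma~\ref{lem:window}, $A_n\succeq p\tau_0I_d$ for large $n$. Since $\alpha\le1$, for large $n$,
\begin{equation}\label{eq:diss}
\Delta_n\ge c\,\norm{\nabla F(\theta_{n-1})}^2/n .
\end{equation}
Fix $\zeta\in(0,2\gamma-\frac32)$, so that $\sum n^{2\zeta}\eta_n^2<\infty$. The martingales $\sum n^\zeta V_n$ and $\sum n^\zeta\chi_n\alpha_nu_n$ are bounded in $L^2$, and so they converge. The series $\sum n^{2\zeta}\eta_n^2L_n^2$ converges too. By Abel summation, the tails after time $n$ of $\sum V_k$, $\sum\alpha_ku_k$ and $\sum\eta_k^2L_k^2$ are $\cO(n^{-\zeta})$. In particular, $\theta_n-\theta_{n-1}\to0$.

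Since $F(\theta_n)$ is bounded, \eqref{eq:descent} shows that $D_n=\sum_{k>n}\Delta_k$ is finite, that $F(\theta_n)$ has a limit $F_\infty$, and that
\begin{equation}\label{eq:gap}
F(\theta_n)-F_\infty=D_n+\cO(n^{-\zeta}).
\end{equation}
If $(\theta_n)$ converges, its limit is critical by \eqref{eq:diss}, and has no negative curvature by Theorem~\ref{thm:escape}.

\paragraph{Upper bound on $D_n$.}
Let $\Theta$ be the set of accumulation points of $(\theta_n)$. It is compact, and $F=F_\infty$ on it. The inequality of \ref{A4} is trivial near a non-critical point. By compactness, there are $c>0$ and $\vartheta\in(\frac12,1)$ such that $\norm{\nabla F(\theta_k)}\ge c|F(\theta_k)-F_\infty|^\vartheta$ for large $k$.

Let $n$ be large and suppose that $D_n>n^{-\zeta/4}$. For $\sqrt n\le k<n$, we have $D_k\ge D_n>k^{-\zeta/2}$, so \eqref{eq:gap} gives $F(\theta_k)-F_\infty\ge D_k/2$. By \eqref{eq:diss}, $D_k-D_{k+1}\ge cD_k^{2\vartheta}/k$. The convexity of $x\mapsto x^{1-2\vartheta}$ then yields
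\[
D_{k+1}^{1-2\vartheta}-D_k^{1-2\vartheta}\ge(2\vartheta-1)D_k^{-2\vartheta}(D_k-D_{k+1})\ge c/k .
\]
Summing over $k$ gives $D_n\le C(\ln n)^{-1/(2\vartheta-1)}$. Since $2\vartheta-1<1$, in either case
\begin{equation}\label{eq:upper}
D_n=o(1/\ln n).
\end{equation}

\paragraph{Proof of b).}
We have $\norm{\alpha_kP_k\nabla F(\theta_{k-1})}^2\le\alpha_k\norm{P_k}\Delta_k\le C\eta_k\Delta_k$. By the Cauchy--Schwarz inequality, for $j>m$,
\begin{equation}\label{eq:move}
\norm{\theta_j-\theta_m}\le C\Big(\sum_{m<k\le j}\eta_k\Big)^{1/2}(D_m-D_j)^{1/2}+Cm^{-\zeta}.
\end{equation}
Suppose that no point of $\Theta$ is second-order stationary. By compactness, there is a rational $\lambda>0$ such that, for every large $m$,
\[
\norm{\nabla F(\theta_m)}\ge\lambda\quad\text{or}\quad\lambda_{\min}\big(\nabla^2F(\theta_m)\big)\le-\lambda .
\]
Take $r$ and $T_m$ from Theorem~\ref{thm:escape}; then $T_m$ is of exact order $m^\gamma\ln m$. Decrease $r$ so that, in the ball of radius $\rho$, the gradient of $F$ varies by at most $\lambda/2$ over a distance $r$. For large $m$, there are two cases.
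\begin{itemize}
\item Some $j\in(m,m+T_m]$ satisfies $\norm{\theta_j-\theta_m}>r$. The sum in \eqref{eq:move} is at most $Cm^{1-\gamma}\ln m$, and so
\[
D_m-D_{m+T_m}\ge\frac c{m^{1-\gamma}\ln m}\ge\frac{c'\,T_m}{m(\ln m)^2}.
\]
\item There is no such $j$. Then $\norm{\nabla F(\theta_m)}\ge\lambda$ by \eqref{eq:escape}, so the norm of the gradient is at least $\lambda/2$ on the whole block. By \eqref{eq:diss}, $D_m-D_{m+T_m}\ge cT_m/m$.
\end{itemize}
In both cases, $D_m-D_{m+T_m}\ge c\sum_{m<k\le m+T_m}k^{-1}(\ln k)^{-2}$. Adding over consecutive blocks gives $D_m\ge c/\ln m$, which contradicts \eqref{eq:upper}.

\paragraph{Proof of c).}
By b) and \ref{A5}, some $\theta_\infty\in\Theta$ has a positive definite Hessian $H$. It is isolated in the level set $\{F=F_\infty\}$. The set $\Theta$ is connected, since $(\theta_n)$ is bounded and its increments tend to $0$. Hence $\theta_n\to\theta_\infty$.

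Fix a small $\tau$. Every large $j$ is the end of a $\tau$-window $(i,j)$ with $\Pi=I_d-p\tau H+\cO(\tau^2)$. Then $\Pi H^{-1}\Pi^T+S=H^{-1}+\cO(\tau^2)$ and $\norm\Pi^2\le1-c\tau$, with constants independent of $\tau$. Therefore
\[
\norm{A_j-H^{-1}}\le(1-c\tau)\norm{A_i-H^{-1}}+C\tau^2 .
\]
Iterate this inequality backwards over consecutive windows, down to a fixed index. The number of windows tends to infinity with $j$, so $\limsup_j\norm{A_j-H^{-1}}\le C\tau/c$. Letting $\tau\to0$ completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:clt}}

By Theorem~\ref{thm:conv}, $\theta^*$ is critical, $H$ is positive definite, and $P_n\to H^{-1}$ almost surely on $\mathcal C$. Put $e_n=\theta_n-\theta^*$ and $x_n=(n+n_0)e_n$. Then \eqref{eq:theta} becomes
\[
x_n=x_{n-1}+E_ne_{n-1}+u_n,\qquad E_n=I_d-P_n\int_0^1\nabla^2F(\theta^*+se_{n-1})\,\mathrm ds .
\]
The matrix $E_n$ is $\F_{n-1}$-measurable and tends to $0$ on $\mathcal C$. Fix $m\ge1$. For $n\ge m$, let $\iota_n$ be the indicator of
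\[
\cE_n\cap\big\{\norm{E_k}\le\tfrac14\text{ and }\norm{P_k}\le2\norm{H^{-1}}\text{ for }m\le k\le n\big\}\in\F_{n-1}.
\]
Since $u_n$ is conditionally centered, for $n>m$,
\[
\E\big[\iota_n\norm{x_n}^2\big]\le\Big(1+\frac1{4n}\Big)^2\E\big[\iota_{n-1}\norm{x_{n-1}}^2\big]+C .
\]
Hence $\E[\iota_n\norm{x_n}^2]\le C\sum_{k\le n}(n/k)^{1/2}=\cO(n)$. By the Cauchy--Schwarz inequality and dominated convergence, $\E[\mathbf 1_{\mathcal C}\iota_k\norm{E_ke_{k-1}}]=o(k^{-1/2})$. So $\mathbf 1_{\mathcal C}\sum_{m<k\le n}\iota_kE_ke_{k-1}$ is $o(\sqrt n)$ in $L^1$.

Next, consider the martingale $X_n=\sum_{m<k\le n}\iota_k(u_k+H^{-1}g_k(\theta^*))$. Its increments have conditional second moments at most $C(\norm{e_{k-1}}^2+\norm{P_k-H^{-1}}^2)$. The sum $\langle X\rangle_n$ of these moments is therefore $o(n)$ on $\mathcal C$. Stopping $X$ before this predictable sum exceeds $\epsilon^3n$, we get
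\[
\PP\big(\norm{X_n}\ge\epsilon\sqrt n,\ \langle X\rangle_n\le\epsilon^3n\big)\le\epsilon\quad\text{for every }\epsilon>0 .
\]
Thus $\mathbf 1_{\mathcal C}X_n/\sqrt n\to0$ in probability.

As $m\to\infty$, the events $\mathcal C\cap\{\iota_n=1\text{ for all }n\ge m\}$ increase to $\mathcal C$, up to a null set. We conclude that
\[
\frac{\mathbf 1_{\mathcal C}}{\sqrt n}\Big(x_n+H^{-1}\sum_{k=1}^ng_k(\theta^*)\Big)\longrightarrow0\quad\text{in probability.}
\]
The central limit theorem for i.i.d.\ square integrable variables remains valid, with the same limit, after conditioning on any fixed event of positive probability \citep{Renyi}. Applying it to the linear forms of $g_k(\theta^*)$ gives the result. \qed

\subsection{Proof of Proposition \ref{prop:counter}}

Fix two smooth odd functions $\varphi$ and $\psi$ with the following properties.
\begin{itemize}
\item We have $\varphi(v)=-v/4$ for $|v|\le1$ and $\varphi(v)=v$ for $|v|\ge3$. The only zeros of $\varphi$ are $0$ and $\pm2$, and they are simple.
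\item The support of $\psi$ lies in $\{\frac12\le|v|\le2\}$. The function $v+\psi(v)$ is positive for $v>0$, and equals $1-(v-1)/4$ on $[\frac34,\frac54]$.
\end{itemize}
Let $\bar A_0=1$, $\bar A_n=(1+\gamma_n/4)^2\bar A_{n-1}+2\gamma_n$ and $b_n=\alpha_n\bar A_{n-1}$. Since $\bar A_n$ grows faster than any power of $n$, there is $m\ge2$ such that $b_n\ge64$ for all $n\ge m$. Put $x_m=(1+b_m/4)/2>8$ and $x_{n+1}=b_{n+1}x_n$ for $n\ge m$. Define $F$ by $F(0)=0$ and
\[
F'(\theta)=\varphi(\theta)+\sum_{n\ge m}x_n\psi(\theta/x_n).
\]
The terms of the sum have disjoint supports, contained in $\{|\theta|>4\}$. This gives the stated bounds and the three critical points. Moreover, $F''=-\frac14$ on $[-1,1]$ and wherever $|\theta|/x_n\in[\frac34,\frac54]$ for some $n\ge m$.

Let $|A_0-1|<\frac1{16}$. As long as the iterates visit only points where $F''=-\frac14$, the truncation is inactive and $A_n$ follows the same recursion as $\bar A_n$. During that time, $|A_n/\bar A_n-1|<\frac1{16}$.

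From $A_0=1$ and $\theta_0=\frac12\prod_{k=1}^{m-1}(1+b_k/4)^{-1}$, the iterates increase to $\theta_{m-1}=\frac12$, and $\theta_m=x_m$. Write $v_n=|\theta_n|/x_n$ for $n\ge m$. By continuity, on a neighborhood of this initial condition we have $\theta_0,\dots,\theta_{m-1}\in(0,1)$ and $v_m\in[\frac34,\frac54]$. If $v_m,\dots,v_n\in[\frac34,\frac54]$, then
\[
v_{n+1}=\Big|\frac{A_n}{\bar A_n}\Big(1-\frac{v_n-1}4\Big)-\frac{v_n}{b_{n+1}}\Big|\in\Big[\Big(\frac{15}{16}\Big)^2-\frac5{256},\ \Big(\frac{17}{16}\Big)^2\Big]\subset\Big[\frac34,\frac54\Big].
\]
By induction, $|\theta_n|\ge\frac34x_n\to\infty$. \qed

\section{Auxiliary results}\label{app:aux}

We average the masks and the Hessian noise over short intervals. Consider the vector-valued martingale differences
\[
W_k=\chi_k\gamma_k\big(M_kh_k(\theta_{k-1})-p\nabla^2F(\theta_{k-1}),\ M_k-pI_d,\ L_k-\E L_1\big),
\]
with the Euclidean norm of all their entries, and put
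\[
\omega_m=\gamma_{m+1}+\sup_{m\le i\le j}\Big\lVert\sum_{i<k\le j}W_k\Big\rVert .
\]
By \eqref{eq:steps}, $\sum_k\E\norm{W_k}^2\le C\sum_k\gamma_k^2\le Cn_0^{-\kappa}$. Hence $\omega_m$ decreases to $0$ almost surely, and Doob's inequality gives $\E\omega_0^2\le Cn_0^{-\kappa}$.

For $\tau\in(0,1]$, call $(i,j)$ a \emph{$\tau$-window} if $\omega_i\le\tau^2$ and $\tau\le t_j-t_i\le\tau+\tau^2$. Suppose that $\omega_m\le\tau^2$ and $t_j-t_m\ge\tau$, and let $i$ be the largest index with $t_j-t_i\ge\tau$. Then $i\ge m$, and $(i,j)$ is a $\tau$-window because $\gamma_{i+1}\le\tau^2$. Repeating this construction, we find in $[m,n]$ at least $\lfloor(t_n-t_m)/(2\tau)\rfloor$ consecutive windows, the last of which ends at $n$.

\begin{lemma}\label{lem:window}
There exist $\tau_0\in(0,1]$ and $C>0$, independent of $n_0$, such that the following holds on $\cE$. For every $\tau\le\tau_0$ and every $\tau$-window $(i,j)$, we have $A_j=\Pi A_i\Pi^T+S$, where
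\[
\Big\lVert\Pi-I_d+p\sum_{i<k\le j}\gamma_k\nabla^2F(\theta_{k-1})\Big\rVert\le C\tau^2,\qquad\norm{S-2p\tau I_d}\le C\tau^2,\qquad S\succeq p\tau I_d .
\]
\end{lemma}

\begin{proof}
Put $\sigma=\sum_{i<k\le j}\gamma_kL_k$. Then $\sigma\le2\tau\E L_1+\tau^2\le C\tau$. For small $\tau_0$ this is at most $\frac12$, so the truncation is inactive in the window. Let $\Pi_k=B_j\cdots B_{k+1}$, with $\Pi_j=I_d$. Iterating \eqref{eq:A} gives the decomposition with
\[
\Pi=\Pi_i,\qquad S=2\sum_{i<k\le j}\gamma_k\Pi_kM_k\Pi_k^T .
\]
Expanding the products, we find
\[
\norm{\Pi_k-I_d}\le e^\sigma-1,\qquad\Big\lVert\Pi-I_d+\sum_{i<k\le j}\gamma_kM_kh_k(\theta_{k-1})\Big\rVert\le e^\sigma-1-\sigma .
\]
In particular, $S=2\sum_{i<k\le j}\gamma_kM_k+\cO(\tau^2)$. The first two estimates now follow from $\norm{\sum_{i<k\le j}W_k}\le\tau^2$. The third follows from the second after decreasing $\tau_0$.
\end{proof}

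\end{document}
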